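# Two-sided Hölder bounds on the product of spheres: Sharp rates and rigidity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\rho$ be the geodesic distance on the product $\mathbb S^{d_1}\times\mathbb S^{d_2}$ of two unit spheres. Under a spectral condition, Alegría et al. (2024) bound the mean square increments of an isotropic Gaussian random field by a multiple of $\rho^{2\delta}$. We determine, up to constants, how close a bound of this form can come to an identity. For $0<\delta\le1$, the best ratio between an upper and a lower bound exceeds one by a quantity of order $\delta^2 2^{-1/(2\delta)}$ on the torus $\mathbb S^1\times\mathbb S^1$, and of order $\delta$ on every other such product. The least number of sites on which the identity is impossible has the reciprocal order. We also prove that every continuous variogram or covariance depending on $\rho$ alone is constant for $\rho\ge\pi$, and that $\pi$ cannot be lowered. For monotone functions we obtain a stable form of this statement on compact subintervals of $(\pi,\sqrt2\pi)$, with the optimal rate in all dimensions.

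**MSC2020 subject classifications:** Primary 60G60; secondary 60G15, 60G22, 42A82, 46B85.

**Keywords and phrases:** Distortion, fractional Brownian field, geodesic distance, Hölder continuity, negative type, variogram.

## 1. Introduction

The purpose of this paper is to find how accurately the increments of a Gaussian random field on the product of two spheres can follow the geodesic distance.

Such products index data with seasonal, directional and global coordinates. Their isotropic covariances were characterized by Guella et al. (2016). Regularity and approximation were studied by Alegría et al. (2024), following the work of Lang and Schwab (2015) on one sphere, and further by Alegría et al. (2026). Theorem 4.3 of Alegría et al. (2024) shows that a summability condition on the spectrum yields
$$
\mathbb E|Z(\mathbf x)-Z(\mathbf y)|^{2p}\le C\rho(\mathbf x,\mathbf y)^{2p\delta},\qquad p\in\mathbb N, \tag{1.1}
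$$
where $\rho$ is the geodesic distance and $0<\delta\le 1$. The strongest conceivable form of (1.1) is an identity, which would make $Z$ a fractional Brownian field. On a single sphere such fields exist for $\delta\le1/2$ (Istas, 2005).

On products they do not. Venet (2019) proved that there is no fractional Brownian field, of any index, on a cylinder or on a Riemannian product with a minimal closed geodesic in one factor. Zhou (2026) studies distance energies and negative type on flat tori, for all positive powers of the distance, by Fourier analysis. These are the closest earlier works. Obstructions for particular covariance families appear in Feragen et al. (2015) and Li (2023).

Nonexistence does not say how large the loss in (1.1) must be, how many sites are needed to detect it, or whether another function of $\rho$ could replace the power. We are not aware of earlier sharp answers to these questions. Write $d=\max(d_1,d_2)$. Our *contributions* are the following.

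(a) The best *ratio* between an upper and a lower bound of the form (1.1), with $p=1$, exceeds one by a quantity of order $\delta^22^{-1/(2\delta)}$ if $d=1$, and of order $\delta$ if $d\ge2$ (Theorem 3.2).

(b) The least *number of sites* on which $\rho^{2\delta}$ fails to be a variogram has the reciprocal order (Theorem 3.2 and Corollary 3.3). It is thus exponential in $1/\delta$ on the torus, but only linear on $\mathbb S^1\times\mathbb S^2$.

(c) We prove *rigidity*: a continuous variogram or covariance that depends only on $\rho$ is constant on $[\pi,\sqrt2\pi]$ (Theorem 4.1). On products of spheres, this extends Venet's theorem from powers to all continuous functions.

(d) We prove sharp *stability*. Consider monotone functions of $\rho$, with values in $[0,1]$, that are variograms on every set of $n$ sites. Their largest increase over a fixed compact subinterval of $(\pi,\sqrt2\pi)$ has order $1/\log n$ if $d=1$, and $n^{-(d-1)/d}$ if $d\ge2$ (Theorem 4.3).

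Section 2 contains the background. Section 3 treats (a) and (b), and Section 4 treats (c) and (d). Section 5 notes what is left open. All proofs are in the Appendix.

*Notation:* The letters $c,C$ denote positive constants that can change between occurrences. They may depend on the dimensions and on intervals declared fixed, but never on $\delta$ or $n$. We write $A\sim B$ for $cB\le A\le CB$, and $(x)_+=\max(x,0)$. The unit mass at $\theta$ is $\varepsilon_\theta$, and $\|\mu\|$ is the total variation of a signed measure $\mu$.

## 2. Variograms on the product of spheres

Let $\mathbb T^{d_1,d_2}=\mathbb S^{d_1}\times\mathbb S^{d_2}$, with the factors ordered so that $1\le d_1\le d_2=d$. Denote the great circle distances on the factors by $\rho_1,\rho_2$. Then
$$
\rho(\mathbf x,\mathbf y)=\sqrt{\rho_1(x_1,y_1)^2+\rho_2(x_2,y_2)^2}\in[0,\sqrt2\pi].
$$

A *variogram* is a kernel $V(\mathbf x,\mathbf y)=\mathbb E|Z(\mathbf x)-Z(\mathbf y)|^2$, where $Z$ is a centred real Gaussian random field. By Schoenberg (1938), a symmetric kernel $V$ that vanishes on the diagonal is a variogram if and only if
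$$
\sum_{i,j=1}^n\xi_i\xi_jV(\mathbf x_i,\mathbf x_j)\le0\qquad\text{whenever }\sum_{i=1}^n\xi_i=0, \tag{2.1}
$$
for all $n$ and all sites $\mathbf x_1,\dots,\mathbf x_n$. We call such a kernel *$n$-valid* if (2.1) holds for the given $n$ and all choices of sites, repetitions being allowed.

A field is *isotropic* if its covariance is $H(\rho_1,\rho_2)$ for a continuous function $H$ on $[0,\pi]^2$. Let $G_k^m$ be the Gegenbauer polynomial of degree $k$ associated with $\mathbb S^m$ (the Chebyshev polynomial if $m=1$), normalized by $G_k^m(1)=1$. For $\mathbf k\in\mathbb N_0^2$ put
$$
G_{\mathbf k}(s,t)=G_{k_1}^{d_1}(\cos s)\,G_{k_2}^{d_2}(\cos t),\qquad
\widehat H(\mathbf k)=\mathbb E\big[H(\Theta_1,\Theta_2)G_{\mathbf k}(\Theta_1,\Theta_2)\big],
$$
where the $\Theta_i\in[0,\pi]$ are independent, with densities proportional to $\sin^{d_i-1}$. The functions $G_{\mathbf k}$ are orthogonal and bounded by one, and $\widehat{G_{\mathbf k}}(\mathbf k)=1/D_{\mathbf k}$, where
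$$
D_{\mathbf k}\sim(1+k_1)^{d_1-1}(1+k_2)^{d_2-1}. \tag{2.2}
$$
For continuous $H$, the kernel $H(\rho_1,\rho_2)$ is a covariance if and only if all $\widehat H(\mathbf k)\ge0$ (Guella et al., 2016). For a function $f$ of one variable, $\widehat f$ refers to $H(s,t)=f(\sqrt{s^2+t^2})$.

**Remark 2.1.** Two elementary facts will be used.

(a) If $f\circ\rho$ is a covariance, then $2(f(0)-f\circ\rho)$ is a variogram.

(b) A continuous variogram $V$ that depends only on $(\rho_1,\rho_2)$ belongs to an isotropic field. Indeed, subtracting the spatial average of the field produces the covariance $(\overline V-V)/2$, where $\overline V$ is the mean of $V$.

## 3. Two-sided Hölder bounds

**Definition 3.1.** *Let $0<\delta\le1$.*

*(i) $\mathcal R(\delta)$ is the infimum of the numbers $R$ for which some centred Gaussian random field, isotropic or not, satisfies*
$$
\rho(\mathbf x,\mathbf y)^{2\delta}\le\mathbb E|Z(\mathbf x)-Z(\mathbf y)|^2\le R\,\rho(\mathbf x,\mathbf y)^{2\delta},\qquad \mathbf x,\mathbf y\in\mathbb T^{d_1,d_2}. \tag{3.1}
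$$

*(ii) $\mathcal N(\delta)$ is the largest $n$ for which $\rho^{2\delta}$ is $n$-valid.*

Venet's theorem gives $\mathcal N(\delta)<\infty$, and hence $\mathcal R(\delta)>1$. Our first result determines the order of both quantities.

**Theorem 3.2.** *Uniformly for $0<\delta\le1$,*
$$
\mathcal R(\delta)-1\ \sim\ \frac1{\mathcal N(\delta)}\ \sim\ \eta_d(\delta):=
\begin{cases}\delta^2\,2^{-1/(2\delta)},& d=1,\\ \delta,& d\ge2.\end{cases}
$$
*Moreover, (3.1) holds with $R=1+C\eta_d(\delta)$ for an isotropic field.*

**Corollary 3.3.** *Let $\delta_n$ be the supremum of the $\delta\in(0,1]$ for which $\rho^{2\delta}$ is $n$-valid. As $n\to\infty$,*
$$
\frac1{2\delta_n}=\log_2n-2\log_2\log_2n+O(1)\quad\text{if }d=1,\qquad\qquad \delta_n\sim\frac1n\quad\text{if }d\ge2.
$$

The proofs are in Section 6.2.

**Remark 3.4.** (a) For the moments of order $2p$ in (1.1), the best ratio is $\mathcal R(\delta)^p$. In metric terms, $\mathcal R(\delta)^{1/2}$ is the least distortion of $(\mathbb T^{d_1,d_2},\rho^\delta)$ in Hilbert space.

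(b) We impose no spectral hypothesis. For $\delta<1$, the hypothesis under which Alegría et al. (2024) prove (1.1) makes the variogram $o(\rho^{2\delta})$, by dominated convergence, and so it excludes the lower bound in (3.1).

(c) For $d\ge2$, the bounds $\mathcal R-1\le C\delta$ and $\mathcal N\ge c/\delta$ follow from classical results, and our contribution is their sharpness. The second holds in every metric space (Deza and Maehara, 1990). In this respect $\mathbb S^1\times\mathbb S^2$ is, up to a constant, as bad as a metric space can be.

(d) The choice among equivalent metrics matters. The kernel $(\rho_1+\rho_2)^{2\delta}$ is a variogram for all $\delta\le1/2$, because $\rho_1$ and $\rho_2$ are variograms.

## 4. General functions of the distance

### 4.1. Rigidity

**Theorem 4.1.** *Let $g:[0,\sqrt2\pi]\to\mathbb R$ be continuous. If $g\circ\rho$ is a variogram or a covariance on $\mathbb T^{d_1,d_2}$, then $g$ is constant on $[\pi,\sqrt2\pi]$. The endpoint $\pi$ is optimal, since $(1-\rho/\pi)_+^{d+2}$ is a covariance.*

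In particular, the Matérn, powered exponential and generalized Cauchy functions, being strictly decreasing, are never covariances as functions of $\rho$, whatever their parameters.

### 4.2. Stability

In applications one may need validity only on a finite design, or only up to a small error. We measure what these relaxations allow.

**Definition 4.2.** *Fix $\pi<a<b<\sqrt2\pi$. Let $\mathcal M$ be the class of nondecreasing functions $g:[0,\sqrt2\pi]\to[0,1]$ with $g(0)=0$. Jumps are allowed, including a nugget effect at zero. For $n\ge2$ define*
$$
\begin{aligned}
\mathcal A(n)&=\sup\{g(b)-g(a):\ g\in\mathcal M,\ g\circ\rho\text{ is $n$-valid}\},\\
\mathcal B(n)&=\sup\{g(b)-g(a):\ g\in\mathcal M,\ |g\circ\rho-V|\le1/n\text{ for some variogram }V\}.
\end{aligned}
$$

**Theorem 4.3.** *For $n\ge2$, with constants depending on $a,b,d_1,d_2$,*
$$
\mathcal A(n)\ \sim\ \mathcal B(n)\ \sim\ \gamma_d(n):=\begin{cases}1/\log n,&d=1,\\ n^{-(d-1)/d},&d\ge2.\end{cases}
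$$
*The lower bound for $\mathcal B(n)$ is achieved with a continuous $g$ and the variogram of an isotropic field.*

Both theorems are proved in Section 6.3.

## 5. Final remarks

All our obstructions compare the singularity of a kernel on the diagonal with the corner that $\rho$ has where $\rho_1=\pi$. After averaging over the second sphere, the diagonal contributes at most $Ch^d$ at scale $h$, while the corner contributes a multiple of $h$. These orders coincide only when $d=1$, which explains the exceptional behaviour of the torus. We have not determined asymptotic constants in Theorems 3.2 and 4.3, nor the behaviour of Theorem 4.3 when $[a,b]$ reaches an endpoint of $[\pi,\sqrt2\pi]$.

## 6. Appendix

### 6.1. Auxiliary results

We use the following published results.

- **(F1)** For $0<\alpha\le2$, the kernel $\|x-y\|^\alpha$ is a variogram on Euclidean space (Schoenberg, 1938).
- **(F2)** If $(X,\varrho)$ is an $n$-point metric space and $0<\delta\le0.72/n$, then $(X,\varrho^\delta)$ embeds isometrically in a Euclidean space (Deza and Maehara, 1990).
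- **(F3)** The function $(1-\|x\|)_+^q$ is positive definite on $\mathbb R^m$ if $q\ge(m+1)/2$ (Askey, 1973).
- **(F4)** Let $m$ be odd, and let $U$ be continuous on $[0,\infty)$ and zero on $[\pi,\infty)$. If $U(\|x\|)$ is positive definite on $\mathbb R^m$, then $U$ is positive definite as a function of the great circle distance on $\mathbb S^m$ (Nie and Ma, 2019).
- **(F5)** A continuous function $U$ of the great circle distance is positive definite on $\mathbb S^m$ if and only if $U(s)=\sum_ku_kG_k^m(\cos s)$ with summable $u_k\ge0$ (Schoenberg, 1942).

For a bounded Borel kernel $V$, put $\mathcal I(V,\mu)=\iint V\,d\mu\,d\mu$. A standard sampling argument passes from finite designs to measures.

**Lemma 6.1.** *Let $V$ be an $n$-valid Borel kernel, where $n\ge2$ and $0\le V\le M$. If $\mu$ has total mass zero, then $\mathcal I(V,\mu)\le2M\|\mu\|^2/n$. In particular, $\mathcal I(V,\mu)\le0$ if $V$ is a variogram.*

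*Proof.* Write $\mu=\frac12\|\mu\|(P-P')$ with probability measures $P,P'$. Let $m=\lfloor n/2\rfloor\ge n/3$. Draw $m$ sites from $P$ and $m$ from $P'$, all independently, and give them weights $1$ and $-1$ respectively. The expectation of (2.1) reads
$$
m^2\,\mathcal I(V,P-P')\le m\,\mathcal I(V,P)+m\,\mathcal I(V,P')\le2mM. \qquad\square
$$

The next lemma is a lattice form of the Nikolskii-type inequalities for exponential sums; compare Borwein and Erdélyi (2000). It requires no separation of the sites.

**Lemma 6.2.** *Let $F(\mathbf k)=\sum_{j=1}^n\xi_je^{i\mathbf k\cdot\mathbf x_j}$ for $\mathbf k\in\mathbb Z^2$, where $\mathbf x_j\in\mathbb R^2$. If $R\ge\max(1,|\mathbf k|)$, then*
$$
|F(\mathbf k)|^2\le\frac n{R^2}\sum_{|\mathbf l|\le3R}|F(\mathbf l)|^2 .
$$

*Proof.* Let $\Lambda=\{0,\dots,\lfloor R\rfloor\}^2$. The restrictions of the $n$ exponentials to $\Lambda$ span a subspace of $\ell^2(\Lambda)$ with an orthonormal basis $(\varphi_j)$ of at most $n$ elements. Hence some $\mathbf m\in\Lambda$ satisfies $\sum_j|\varphi_j(\mathbf m)|^2\le n/|\Lambda|\le n/R^2$. By Cauchy–Schwarz, every $\varphi$ in the subspace satisfies $|\varphi(\mathbf m)|^2\le nR^{-2}\sum_\Lambda|\varphi|^2$. Take $\varphi=F(\cdot+\mathbf k-\mathbf m)$, and note that $\Lambda+\mathbf k-\mathbf m$ lies in the disc of radius $3R$. $\square$

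### 6.2. Proofs for Section 3

Throughout, $\alpha=2\delta\in(0,2]$. We identify a great circle of $\mathbb S^{d_1}$ with $\mathbb R/2\pi\mathbb Z$.

#### 6.2.1. The obstruction

Our test measure is a relative of the alternating configurations on parallel circles used by Venet (2019).

**Lemma 6.3.** *There is a signed measure $\mu$ of total mass zero with $\|\mu\|=4$ and $\mathcal I(\rho^\alpha,\mu)\ge c\,\eta_d(\delta)$.*

*Proof.* Let $\sigma$ be the uniform probability measure on $\mathbb S^d$. For $0<h\le1$ take
$$
\mu=(\varepsilon_0-\varepsilon_h+\varepsilon_\pi-\varepsilon_{\pi+h})\otimes\sigma .
$$
With $\Psi(s)=\mathbb E(s^2+\Theta_2^2)^{\alpha/2}$, we have
$$
\mathcal I(\rho^\alpha,\mu)=4\big[\Psi(0)-\Psi(h)+\Psi(\pi)-\Psi(\pi-h)\big]=4\int_0^h\big[\Psi'(\pi-s)-\Psi'(s)\big]\,ds. \tag{6.1}
$$
Here $\Psi'(s)=\alpha\,\mathbb E[s(s^2+\Theta_2^2)^{\alpha/2-1}]$. For $0<s\le1$,
$$
\Psi'(\pi-s)\ge\alpha\,\mathbb E\frac{\pi-s}{(\pi-s)^2+\Theta_2^2}\ge\frac\alpha{10}. \tag{6.2}
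$$

Suppose $d\ge2$. The density of $\Theta_2$ at $t$ is at most $Ct$, so $\Psi'(s)\le C\alpha s\log(e/s)$. A small $h$, independent of $\alpha$, makes (6.1) at least $c\alpha$.

Suppose $d=1$. Then $\Theta_2$ is uniform, and the middle term of (6.2) equals $\frac\alpha\pi\arctan\frac{\pi}{\pi-s}\ge\alpha/4$. For $\alpha\le1/2$, the substitution $t=s\tan\theta$ and the inequality $\cos\theta\ge1-2\theta/\pi$ give
$$
\Psi'(s)\le\frac{\alpha s^\alpha}\pi\int_0^{\pi/2}\frac{d\theta}{\cos^\alpha\theta}\le\frac{\alpha s^\alpha}{2(1-\alpha)}\le\frac\alpha2e^{2\alpha}s^\alpha .
$$
Choose $h=e^{-3}2^{-1/\alpha}$. Then $\Psi'(s)\le\alpha e^{-\alpha}/4$ on $(0,h]$, and (6.1) is at least $\alpha(1-e^{-\alpha})h\ge c\alpha^22^{-1/\alpha}$.

For $1/2\le\alpha\le2$, comparison with $\alpha=1/2$ gives $\Psi'(s)\le C\sqrt s$, and a fixed small $h$ suffices. $\square$

#### 6.2.2. The spectrum on the torus

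Here $d=1$ and $\alpha\le10^{-3}$. We identify the torus with $Q=[-\pi,\pi]^2$, so that $\rho(\mathbf x,\mathbf 0)=|\mathbf x|$. For the Fourier approach to powers of the distance on flat tori, see also Zhou (2026). We need an estimate that is uniform in both the exponent and the frequency.

Put $L=2^{1/\alpha}$, and note that $1/L\le\alpha$. For $\mathbf k\in\mathbb Z^2\setminus\{\mathbf 0\}$ define
$$
a_{\mathbf k}=-\int_Q|\mathbf x|^\alpha\cos(\mathbf k\cdot\mathbf x)\,d\mathbf x,\qquad M_{\mathbf k}=\max(|\mathbf k|,L^2),
$$
$$
w_{\mathbf k}=\alpha M_{\mathbf k}^{-2-\alpha},\qquad r_{\mathbf k}=\big(\tfrac12w_{\mathbf k}-a_{\mathbf k}\big)_+ .
$$
Thus $r_{\mathbf k}$ is the amount by which $a_{\mathbf k}$ falls short of a positive reference spectrum.

**Lemma 6.4.** *We have $\sum_{\mathbf k\ne\mathbf0}r_{\mathbf k}M_{\mathbf k}^\alpha\le C\alpha^2/L$.*

*Proof.* Apply Green's identity to $|\mathbf x|^\alpha$ and $\cos(\mathbf k\cdot\mathbf x)$ on $Q$, with a small disc about the origin removed. The terms on the small circle vanish in the limit. We have $\Delta|\mathbf x|^\alpha=\alpha^2|\mathbf x|^{\alpha-2}$, and the normal derivative of $|\mathbf x|^\alpha$ on $\partial Q$ is $\alpha\pi|\mathbf x|^{\alpha-2}$. The other boundary term cancels by periodicity. Therefore
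$$
\alpha^{-1}|\mathbf k|^2a_{\mathbf k}=I_{\mathbf k}-(-1)^{k_1}J(k_2)-(-1)^{k_2}J(k_1), \tag{6.3}
$$
where
$$
I_{\mathbf k}=\alpha\int_Q|\mathbf x|^{\alpha-2}\cos(\mathbf k\cdot\mathbf x)\,d\mathbf x,\qquad J(m)=4\pi\int_0^\pi(\pi^2+t^2)^{\alpha/2-1}\cos(mt)\,dt .
$$

In polar coordinates, each direction contributes to $I_{\mathbf k}$ an integral $\alpha\int_0^Rr^{\alpha-1}\cos(\lambda r)\,dr$, with $R\ge\pi$ and $0\le\lambda\le|\mathbf k|$. Let $r_0=\min(R,1/\lambda)\ge1/|\mathbf k|$. Since $\cos u\ge1-u^2/2$, the part over $[0,r_0]$ is at least $(1-\alpha/4)r_0^\alpha$. By the second mean value theorem, the remaining part has modulus at most $2\alpha r_0^\alpha$. Hence
$$
I_{\mathbf k}\ge2\pi(1-3\alpha)|\mathbf k|^{-\alpha}. \tag{6.4}
$$
Estimating directly for $m=0$, and integrating by parts for $m\ne0$, we get
$$
0<J(0)\le\pi(2\pi^2)^{\alpha/2}\le\pi(1+2\alpha),\qquad |J(m)|\le\frac{4\pi^{\alpha-1}(1-2^{\alpha/2-1})}{|m|}\le\frac{0.7}{|m|}. \tag{6.5}
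$$
Set $z_{\mathbf k}=\alpha^{-1}|\mathbf k|^2(a_{\mathbf k}-w_{\mathbf k}/2)$, so that $r_{\mathbf k}=\alpha|\mathbf k|^{-2}(-z_{\mathbf k})_+$. Let $j$ be the larger and $m$ the smaller of $|k_1|,|k_2|$.

*Frequencies off the axes.* If $m\ge1$, then (6.3)–(6.5) give
$$
z_{\mathbf k}\ge5.6\,|\mathbf k|^{-\alpha}-1.4/m .
$$
So $r_{\mathbf k}\le1.4\,\alpha|\mathbf k|^{-2}$, and $r_{\mathbf k}>0$ requires $|\mathbf k|^\alpha>4m$. In that case $M_{\mathbf k}=|\mathbf k|>L^2$, $j>L^2/2$ and $m\le(2j)^\alpha$. These frequencies contribute at most
$$
C\alpha\sum_{j>L^2/2}j^{2\alpha-2}\le C\alpha L^{4\alpha-2}\le C\alpha^2/L .
$$

*Frequencies on the axes.* Let $m=0$. Since $2j^{-\alpha}=(L/j)^\alpha\ge1+\alpha\log(L/j)$, we obtain
$$
z_{\mathbf k}\ge\pi\alpha\Big(\log\frac Lj-8\Big)-\frac{0.7}j-\frac12\min(1,j^2L^{-4}). \tag{6.6}
$$
For $j\le1/\alpha$, the right side is at least $\pi\log2-\pi\alpha(\log(1/\alpha)+8)-1.2>0$. For $1/\alpha<j\le e^{-9}L$, it is at least $\pi\alpha-0.7\alpha-L^{-2}/2>0$.

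It remains to consider $j>e^{-9}L$, where $1/j\le\alpha$. Separating the cases $j\le L^{3/2}$ and $j>L^{3/2}$, we see that
$$
\min(1,j^2L^{-4})\le\alpha+3\alpha\,(\log(j/L))_+ .
$$
Thus (6.6) gives $r_{\mathbf k}\le C\alpha^2j^{-2}\big(1+(\log(j/L))_+\big)$. Also $M_{\mathbf k}^\alpha=\max(j^\alpha,4)\le4\max(1,j/L)^{1/2}$. The sum of the products over $j>e^{-9}L$ is at most $C\alpha^2/L$. $\square$

#### 6.2.3. Proofs of Theorem 3.2 and Corollary 3.3

*Proof of Theorem 3.2.* Let $\mu$ be the measure of Lemma 6.3, and note that $\rho^\alpha\le2\pi^2$. A variogram $V$ satisfying (3.1) is continuous, because the field is mean square continuous. By Lemma 6.1,
$$
c\,\eta_d(\delta)\le\mathcal I(\rho^\alpha-V,\mu)\le32\pi^2(R-1).
$$
If $\rho^\alpha$ is $n$-valid, the same lemma gives $c\,\eta_d(\delta)\le C/n$. Hence both $\mathcal R-1$ and $1/\mathcal N$ are at least $c\,\eta_d(\delta)$.

We turn to the reverse bounds. The Euclidean distance in $\mathbb R^{d_1+d_2+2}$ satisfies $\rho\le\frac\pi2\|\mathbf x-\mathbf y\|\le\frac\pi2\rho$. By (F1) and Remark 2.1(b), an isotropic field satisfies (3.1) with $R=(\pi/2)^\alpha\le1+C\delta$. By (F2), $\mathcal N(\delta)\ge\max(2,\lfloor0.72/\delta\rfloor)$. This settles the case $d\ge2$, and also the case $d=1$, $\alpha>10^{-3}$.

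Let $d=1$ and $\alpha\le10^{-3}$. The negative parts of the $a_{\mathbf k}$ are summable by Lemma 6.4. The Fejér means of $|\mathbf x|^\alpha$ converge at the origin, so the positive parts are summable too. Consequently
$$
\rho(\mathbf x,\mathbf y)^\alpha=\frac1{4\pi^2}\sum_{\mathbf k\ne\mathbf0}a_{\mathbf k}\big(1-\cos\mathbf k\cdot(\mathbf x-\mathbf y)\big). \tag{6.7}
$$

Define $V$ by replacing $a_{\mathbf k}$ with $a_{\mathbf k}+r_{\mathbf k}\ge0$ in (6.7). These coefficients are even in each of $k_1,k_2$, so $V$ is the variogram of an isotropic field. Since $1-\cos(\mathbf k\cdot\mathbf x)\le2|\mathbf k|^\alpha|\mathbf x|^\alpha$, Lemma 6.4 yields
$$
\rho^\alpha\le V\le(1+C\alpha^2/L)\,\rho^\alpha .
$$
This is the required bound for $\mathcal R$.

Now take $n$ sites and weights with $\sum\xi_j=0$. Let $F$ be as in Lemma 6.2, so that $F(\mathbf 0)=0$, and put $\mathcal E=\sum_{\mathbf l\neq\mathbf 0}w_{\mathbf l}|F(\mathbf l)|^2<\infty$. Integrate the inequality of Lemma 6.2 against $\alpha R^{-1-\alpha}\,dR$ over $[M_{\mathbf k},\infty)$. As $\max(M_{\mathbf k},|\mathbf l|/3)\ge M_{\mathbf l}/3$, we get
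$$
M_{\mathbf k}^{-\alpha}|F(\mathbf k)|^2\le n\alpha\sum_{\mathbf l\ne\mathbf 0}|F(\mathbf l)|^2\int_{M_{\mathbf l}/3}^\infty R^{-3-\alpha}\,dR\le5n\,\mathcal E .
$$
By (6.7) and Lemma 6.4,
$$
-4\pi^2\sum_{i,j}\xi_i\xi_j\rho(\mathbf x_i,\mathbf x_j)^\alpha=\sum_{\mathbf k\ne\mathbf 0}a_{\mathbf k}|F(\mathbf k)|^2\ge\frac{\mathcal E}2-\sum_{\mathbf k\ne\mathbf 0}r_{\mathbf k}|F(\mathbf k)|^2\ge\Big(\frac12-\frac{Cn\alpha^2}L\Big)\mathcal E .
$$
Thus $\rho^\alpha$ is $n$-valid for all $n\le cL/\alpha^2$. Together with $\mathcal N\ge2$, this gives $1/\mathcal N\le C\eta_1(\delta)$. $\square$

*Proof of Corollary 3.3.* The case $d\ge2$ is immediate. For $d=1$ put $x=1/(2\delta)$. By Theorem 3.2, $\rho^{2\delta}$ is $n$-valid if $n\le cx^22^x$, and only if $n\le Cx^22^x$. The function $x^22^x$ is increasing, and its inverse at $y$ is $\log_2y-2\log_2\log_2y+o(1)$ as $y\to\infty$. $\square$

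### 6.3. Proofs for Section 4

#### 6.3.1. A test supported on two caps

Fix $0<t_0<t_1<\pi$. Take two open caps in $\mathbb S^d$ of radius $(t_1-t_0)/4$, with centres at distance $(t_0+t_1)/2$. Let $u$ be a smooth probability density on $\mathbb S^d$ that is positive exactly on the first cap, and let $u_*$ be a rotated copy on the second. Let $Y,Y',Y_*$ be independent with densities $u,u,u_*$, and put $T=\rho_2(Y,Y')$ and $T_*=\rho_2(Y,Y_*)$.

In geodesic polar coordinates, the density of $T_*$ is
$$
w(t)=\sin^{d-1}t\int_{\mathbb S^d}\int_{\{v\perp y,\ \|v\|=1\}}u(y)\,u_*(y\cos t+v\sin t)\,dv\,dy .
$$
It is smooth, and positive exactly on $(t_0,t_1)$. The same formula shows that $T$ has density $t^{d-1}W(t)$, where $W$ is smooth on $[0,\infty)$ and vanishes beyond $\pi/2$.

Let $g:[0,\sqrt2\pi]\to[0,1]$ be Borel with $g(0)=0$. Define
$$
\psi(s)=\mathbb E\,g\big(\sqrt{s^2+T^2}\big),\qquad \psi_*(s)=\mathbb E\,g\big(\sqrt{s^2+T_*^2}\big).
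$$
With $e_j=(-1)^j\binom{2d}{d+j}$ and $0<h\le1/d$, set
$$
S(h)=\sum_{|j|\le d}e_j\psi(|j|h),\qquad S_*(h)=\sum_{|j|\le d}e_j\psi_*(\pi-|j|h).
$$

**Lemma 6.5.** *The following hold with constants independent of $g$, $h$ and $n$.*

*(i) If $g\circ\rho$ is $n$-valid and $n\ge2$, then $|S_*(h)|\le|S(h)|+C/n$.*

*(ii) $\displaystyle|S(h)|\le Ch^d\sup_{[0,2dh]}g+Ch^{2d}\int_{2dh}^{\sqrt2\pi}g(r)\,r^{-d-1}\,dr$.*

*(iii) The function $\psi_*$ is smooth on $[0,\pi]$. There is a polynomial $P$ of degree at most $d$ with $|S_*(h)-P(h)|\le Ch^{d+1}$, $P(0)=0$ and $P'(0)=2\binom{2d-2}{d-1}\psi_*'(\pi)$.*

*Proof.* (i) Put $\xi_i=(-1)^i\binom di$ and
$$
\mu_\pm=\sum_{i=0}^d\xi_i\big(\varepsilon_{ih}\otimes u\pm\varepsilon_{\pi+ih}\otimes u_*\big).
$$
These measures have mass zero and total variation at most $2^{d+1}$. Since $\sum_i\xi_i\xi_{i+j}=e_j$, we have $\mathcal I(g\circ\rho,\mu_\pm)=2S(h)\pm2S_*(h)$. Apply Lemma 6.1 to both signs.

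(ii) Split $g$ at $r=2dh$. The part on $[0,2dh]$ gives the first term, because $\mathbb P(T\le2dh)\le Ch^d$. For $r>|s|$, the density of $\sqrt{s^2+T^2}$ at $r$ is
$$
\kappa(r,s)=r^{d-1}\big(1-s^2/r^2\big)^{(d-2)/2}\,W\big(r\sqrt{1-s^2/r^2}\big).
$$
It is even in $s$, and $|\partial_s^{2d}\kappa(r,s)|\le Cr^{-d-1}$ for $2|s|\le r\le\sqrt2\pi$. Up to sign, $\sum_je_j\kappa(r,jh)$ is a central difference of order $2d$. For $r>2dh$ its modulus is therefore at most $Ch^{2d}r^{-d-1}$, which gives the second term.

(iii) The variable $T_*^2$ has a smooth density $\widetilde w$ with compact support in $(0,\pi^2)$, and
$$
\psi_*(s)=\int_0^{\sqrt2\pi}g(r)\,\widetilde w(r^2-s^2)\,2r\,dr. \tag{6.8}
$$
So each derivative of $\psi_*$ is bounded independently of $g$. Taylor's formula at $\pi$ provides $P$, with $P(0)=0$ and $P'(0)=-\psi_*'(\pi)\sum_je_j|j|$. Finally,
$$
\sum_je_j|j|=\sum_{i,i'}\xi_i\xi_{i'}|i-i'|=-2\sum_{l=0}^{d-1}\Big(\sum_{i\le l}\xi_i\Big)^2=-2\binom{2d-2}{d-1}. \qquad\square
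$$

#### 6.3.2. Two ingredients for the examples

Let $\phi(r)=(1-r)_+^{d+2}$.

**Lemma 6.6.** *For every $\lambda\ge1/\pi$, the kernel $\phi(\lambda\rho)$ is a covariance on $\mathbb T^{d_1,d_2}$.*

*Proof.* Let $m_i$ be the least odd integer with $m_i\ge d_i$, and put $H(s,t)=\phi(\lambda\sqrt{s^2+t^2})$. By (F3), $H$ is positive definite on $\mathbb R^{m_1}\times\mathbb R^{m_2}$ as a function of the two distances.

We claim that for odd $m$ and any metric space $(X,\varrho)$, positive definiteness of $H$ on $\mathbb R^m\times X$ implies positive definiteness on $\mathbb S^m\times X$. For a finitely supported signed measure $\nu$ on $X$, the function
$$
s\mapsto\iint H(s,\varrho(y,y'))\,d\nu(y)\,d\nu(y')
$$
satisfies the hypotheses of (F4). By (F5), its Gegenbauer series converges and has nonnegative coefficients. Polarization gives
$$
H(s,\varrho(y,y'))=\sum_kH_k(y,y')\,G_k^m(\cos s),\qquad 0\le s\le\pi,
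$$
where each coefficient kernel $H_k$ is positive definite on $X$. This proves the claim.

Apply the claim once in each variable, and restrict from $\mathbb S^{m_1}\times\mathbb S^{m_2}$ to great subspheres. $\square$

**Lemma 6.7.** *If $H$ is smooth on $\mathbb R^2$ and even in each variable, then*
$$
|\widehat H(\mathbf k)|\le C_H(1+k_1)^{-d_1-1}(1+k_2)^{-d_2-1}.
$$

*Proof.* Let $U$ be smooth and even, and let $\Theta$ have density proportional to $\sin^{m-1}$ on $[0,\pi]$. We first show that
$$
\big|\mathbb E[U(\Theta)G_k^m(\cos\Theta)]\big|\le C(1+k)^{-m-1}\|U\|_{C^{2m+2}[-\pi,\pi]}. \tag{6.9}
$$
We may assume that $k\ge1$ and that the norm is one. Take a smooth partition of unity $(\zeta_j)_{j\ge0}$ on $[0,\pi)$ such that $\zeta_0=1$ near zero, $\pi-s\sim2^{-j}$ on the support of $\zeta_j$, and $|\zeta_j^{(l)}|\le C_l2^{jl}$.

Each $U_j=(U-U(\pi))\zeta_j$ defines a smooth zonal function on $\mathbb S^m$. Its support has measure at most $C2^{-jm}$, and $|U_j^{(l)}|\le C2^{j(l-1)}$ for $l\le2m+2$. On zonal functions the Laplacian is $\Delta=\partial_s^2+(m-1)\cot s\,\partial_s$. Using evenness near $s=0$, we obtain
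$$
\mathbb E|\Delta^pU_j(\Theta)|\le C2^{j(2p-m-1)},\qquad p\in\{0,m+1\}.
$$
The function $G_k^m(\cos s)$ is bounded by one and has eigenvalue $-k(k+m-1)$. Hence
$$
\big|\mathbb E[U_j(\Theta)G_k^m(\cos\Theta)]\big|\le C2^{-j(m+1)}\min\big(1,(2^j/k)^{2m+2}\big).
$$
The constant $U(\pi)$ contributes nothing, so summation over $j$ proves (6.9).

Now apply (6.9) in $t$ to the functions $\partial_s^lH(s,t)$, $l\le2d_1+2$, and then apply it in $s$. $\square$

#### 6.3.3. Proof of Theorem 4.1

*Proof.* The last assertion is Lemma 6.6. For the first, Remark 2.1(a) reduces us to variograms. A product of two great circles is isometric to $\mathbb T^{1,1}$, so we may take $d=1$. After scaling, $0\le g\le1$ and $g(0)=0$.

Since $g$ is continuous at zero, Lemma 6.5(ii) gives $S(h)=o(h)$. Letting $n\to\infty$ in (i) and using (iii), we find $\psi_*'(\pi)=0$. By (6.8) and $\widetilde w(t^2)=w(t)/(2t)$, this says
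$$
\int_0^\pi g\big(\sqrt{\pi^2+t^2}\big)\Big(\frac{w(t)}t\Big)'dt=0 .
$$
In other words, the distribution $t^{-1}\frac{d}{dt}g(\sqrt{\pi^2+t^2})$ on $(0,\pi)$ annihilates $w$.

On the circle, $w$ is the autocorrelation of $u$, translated by the distance between the centres of the caps. We may vary that distance while keeping $u$ fixed, and we may take the caps arbitrarily small. So the distribution has vanishing mollifications along an approximate identity, and it is zero. Thus $g(\sqrt{\pi^2+t^2})$ is constant on $(0,\pi)$. $\square$

#### 6.3.4. Proof of Theorem 4.3

*Proof.* We show that $c\gamma_d(n)\le\mathcal B(n)\le2\mathcal A(n)\le C\gamma_d(n)$.

*Step 1: $\mathcal B(n)\le2\mathcal A(n)$.* Suppose that $|g\circ\rho-V|\le1/n$. For at most $n$ distinct sites and weights of sum zero,
$$
\sum_{i,j}\xi_i\xi_j\,g(\rho(\mathbf x_i,\mathbf x_j))\le\frac1n\Big(\sum_i|\xi_i|\Big)^2\le\sum_i\xi_i^2=-\sum_{i\ne j}\xi_i\xi_j .
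$$
So the function $\frac12(g+\mathbf 1_{(0,\infty)})\in\mathcal M$ gives an $n$-valid kernel. Its increase over $[a,b]$ is half that of $g$.

*Step 2: $\mathcal A(n)\le C\gamma_d(n)$.* Fix $t_0,t_1\in(0,\pi)$ with $t_0^2<a^2-\pi^2$ and $b^2-\pi^2<t_1^2$. Let $g\in\mathcal M$ with $g\circ\rho$ $n$-valid, and let $\nu$ be the Stieltjes measure of $g$, which has mass at most one. Then $\psi_*(s)=\int\mathbb P(T_*^2>\tau^2-s^2)\,d\nu(\tau)$, and so
$$
\psi_*'(\pi)=2\pi\int\widetilde w(\tau^2-\pi^2)\,d\nu(\tau)\ge c\,\big(g(b)-g(a)\big).
$$
It therefore suffices to bound $P'(0)$ in Lemma 6.5.

Let $d\ge2$. That lemma gives $|P(h)|\le C(h^d+1/n)$, so $|P|\le C/n$ on $[0,n^{-1/d}/d]$. Markov's inequality for polynomials yields $|P'(0)|\le Cn^{-1+1/d}$.

Let $d=1$. Since $T$ has a bounded density,
$$
|S(h)|=2\int\mathbb P(\tau^2-h^2<T^2\le\tau^2)\,d\nu(\tau)\le C\int_{\tau>0}\min(\tau,h^2/\tau)\,d\nu(\tau).
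$$
For every $\tau>0$ we have $\int_0^\infty\min(\tau,h^2/\tau)\,h^{-2}\,dh=2$. Hence $\int_0^1|S(h)|\,h^{-2}\,dh\le C$. Lemma 6.5 gives
$$
|P'(0)|\,h\le|S(h)|+Ch^2+C/n .
$$
Dividing by $h^2$ and integrating over $[1/n,1]$, we obtain $|P'(0)|\log n\le C$.

*Step 3: $\mathcal B(n)\ge c\gamma_d(n)$.* Fix a smooth nonincreasing function $\chi$ that equals one on $[0,a]$ and zero on $[b,\infty)$. By Lemma 6.7, (2.2) and $d_1\le d_2$,
$$
|\widehat\chi(\mathbf k)|\le C(1+|\mathbf k|)^{-d_1-1},\qquad\sum_{|\mathbf k|>N}|\widehat\chi(\mathbf k)|D_{\mathbf k}\le\frac CN. \tag{6.10}
$$
Let $\phi_j(r)=\phi(2^jr)$. For $N=2^J$ and a constant $A\ge1$, put
$$
f=\chi+A\sum_{j=0}^J2^{j(d-1)}\phi_j .
$$

All the coefficients $\widehat{\phi_j}(\mathbf k)$ are nonnegative by Lemma 6.6. Bernstein's inequality for trigonometric polynomials gives $G_k^m(\cos s)\ge1-k^2s^2/2$. So if $|\mathbf k|\le2^j$, then $G_{\mathbf k}(s,t)\ge1/4$ whenever $\sqrt{s^2+t^2}\le2^{-j}$, and hence
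$$
\widehat{\phi_j}(\mathbf k)\ge c\,2^{-j(d_1+d)}.
$$
For $|\mathbf k|\le N$, take the least $j\ge0$ with $|\mathbf k|\le2^j$. The corresponding term contributes at least $cA(1+|\mathbf k|)^{-d_1-1}$ to $\widehat f(\mathbf k)$. By (6.10) we can fix $A$, independently of $N$, so that $\widehat f(\mathbf k)\ge0$ for all $|\mathbf k|\le N$. For the other frequencies, $\widehat f(\mathbf k)\ge-|\widehat\chi(\mathbf k)|$. Therefore
$$
K=f\circ\rho+\sum_{|\mathbf k|>N}|\widehat\chi(\mathbf k)|\,D_{\mathbf k}\,G_{\mathbf k}(\rho_1,\rho_2)
$$
is an isotropic covariance, and $|K-f\circ\rho|\le C/N$.

The function $g=1-f/f(0)$ is continuous and belongs to $\mathcal M$. Let $V$ be the variogram of the isotropic field with covariance $K/(2f(0))$. Since $f(0)\ge N^{d-1}$,
$$
|g\circ\rho-V|\le\frac{C}{Nf(0)}\le\frac{C_1}{N^d},\qquad g(b)-g(a)=\frac1{f(0)},
$$
with $C_1\ge1$ independent of $N$. Choose the least power of two $N$ with $N^d\ge C_1n$. Then $f(0)\le C\log n$ if $d=1$, and $f(0)\le Cn^{(d-1)/d}$ if $d\ge2$. This completes the proof. $\square$
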